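# Randomized Learning of Fair and Private Classifiers with Fewer Samples than Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to learn, under differential privacy, a classifier that is fair on average over $k$ protected groups and almost as accurate as the best fair randomized (Gibbs) classifier over a finite class $\mathcal H$. We show that this is possible even when almost no group appears in the data. Let $L=\ln|\mathcal H|$, let $\Delta$ be the unfairness allowed to the benchmark, and let $\alpha$ be the small permitted excess in risk and unfairness. Suppose that the group probabilities are unknown but within a constant factor of $1/k$. For $\Delta\lesssim\alpha^2$, $k\ge L/\alpha^2$ and $L\gtrsim\ln(1/\alpha)$, the worst-case sample complexity under $(\epsilon,\delta)$-differential privacy, with $0<\delta\le\epsilon\le1$, is
$$\frac{\sqrt{kL}}{\alpha^2}+\sqrt{\frac{kL}{\epsilon\alpha^3}}+\frac{L}{\alpha^4}+\frac{L}{\epsilon\alpha^3},$$
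up to a factor $O(\sqrt{\ln(e/\delta)})$. Fairness and privacy together can therefore cost polynomially more than the sum of their separate costs. For every fixed $\Delta$ and $\alpha$ the sample complexity remains $k^{1-\Omega(1)}$, and for $\alpha\le\Delta\le1/16$ its exponent is $1-\Theta(\alpha)$. For arbitrary group probabilities, unfairness weighted by group size, $\Delta=0$, fixed $\alpha$ and $k\gtrsim L/\epsilon$, it is of order $k^{2/3}L^{1/3}+\sqrt{kL/\epsilon}$. The upper bounds are attained by Gibbs classifiers. The lower bounds hold for all learners whose predictions do not use the sensitive attribute.

*Keywords:* Algorithmic Fairness, Intersectional Groups, Randomized Classifier, PAC-Bayes, Differential Privacy, Sample Complexity

## 1. Introduction

Randomization serves two purposes in trustworthy learning. The most accurate classifier under a parity constraint is in general a mixture of deterministic ones [2, 3], and an algorithm that protects its training data must itself be random [4]. Oneto, Donini, Pontil and Shawe-Taylor [1] brought the two together. They added a fairness penalty to the Gibbs posterior and analyzed it through PAC-Bayes (PB) theory, stability and Differential Privacy (DP).

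Their measure of unfairness is the average, over $k$ groups, of the distance between a group's acceptance rate and the mean rate. They analyze $k=2$, and their fairness bounds are governed by the number of samples in the smallest group. Other guarantees for fair learning, with or without privacy, also rest on estimating the rate of each group [3, 5–9]. Yet a few sensitive attributes already create a huge number of intersectional groups. Kearns et al. [10] handle many groups at a cost linear in the VC dimension of the family of groups. Controlling the average deviation in this way requires the family of all unions of groups, whose dimension is $k$. None of these results gives a nontrivial guarantee when the sample size $n$ is much smaller than $k$. The usual empirical unfairness is then of no use, since it is undefined on empty groups and sees an acceptance rate of $0$ or $1$ on groups observed once.

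In this paper we show that fair learning is possible in this regime. The relevant resource is the number of *collisions*, that is, tuples of records from the same group. We first give a PB bound on unfairness that is informative as soon as $n^2/k$ is large compared with the divergence term. We then build a private algorithm from pairs and prove it optimal in $k$, $\ln|\mathcal H|$, $\alpha$ and $\epsilon$ simultaneously, for many groups of comparable size and a nearly exactly fair benchmark. For a benchmark with larger unfairness, we determine up to a constant factor the order of the collisions that are needed. Finally, for an exactly fair benchmark and fixed accuracy, we remove the assumption on the group sizes.

To the best of our knowledge, these are the first guarantees for fair learning that are sublinear in the number of unstructured groups. The closest work is by Monteiro Paes et al. [11], who show that about $\sqrt k$ samples are necessary and sufficient to test whether one fixed classifier is exactly fair to $k$ equally weighted groups. We go further in three respects. First, we learn the classifier, and compete with all Gibbs classifiers. Second, we allow a benchmark that is only approximately fair. Third, we impose DP and determine its cost. High-confidence testers [14] and a union bound would suggest sublinear rates against an exactly fair *deterministic* benchmark. The Gibbs classifiers form a continuum, however. Discretizing it destroys exact fairness and multiplies $\ln|\mathcal H|$ by $\alpha^{-2}$.

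Several of our tools come from elsewhere. Collision statistics originate in distribution testing [12], and products within a group also underlie jackknife instrumental variables [21]. The exponent $2/3$ and the use of heavy elements as camouflage come from closeness testing [13, 17]. A term $\sqrt{k/\epsilon}$ and the coupling method appear in private testing [15]. Polynomial approximation and moment matching are standard in functional estimation [16–18], and the ratio $\Delta/\alpha^2$ governs tolerant testing [19]. PB bounds on pairs of classifiers are used in [22]. Our main algorithm follows the private Frank–Wolfe method of [20], and the score in Theorem 6 resembles that of [23].

Section 2 fixes the notation, Section 3 states the results, and Section 4 concludes. Appendix A recalls the known results that we use, and Appendix B contains the proofs.

## 2. Preliminaries

A dataset $d$ consists of $n$ independent copies of $(X,S,Y)\in\mathcal X\times\{1,\dots,k\}\times\{\pm1\}$, where $S$ is the group. Let $\mathcal H$ be a finite class of functions $h:\mathcal X\to\{\pm1\}$. We identify a Randomized Classifier (RC) with its mean prediction $f:\mathcal X\to[-1,1]$, so that predictions do not use $S$. The Gibbs classifier of a distribution $\mathtt Q$ on $\mathcal H$ is $G_{\mathtt Q}=\mathbb E_{h\sim\mathtt Q}h$.

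We write $\operatorname{avg}$ for the uniform average over the groups. The risk, the true positive rates and the unfairness of $f$ are
$$R(f)=\frac{1-\mathbb E[Yf(X)]}2,\qquad r_g(f)=\mathbb E\Big[\frac{1+f(X)}2\,\Big|\,S=g,Y=1\Big],$$
$$F(f)=\operatorname{avg}_g\big|r_g(f)-\operatorname{avg}_{g'}r_{g'}(f)\big|. \tag{1}$$
This is the equal opportunity measure of [1, Eq. (9)]. Dropping the condition $Y=1$ throughout gives demographic parity, with the same proofs. The empirical risk is $\widehat R$.

Fix $\kappa\in(0,1/2]$. Until Section 3.4 we consider *balanced* distributions, for which the unknown numbers $\theta_g=k\,\mathbb P\{S=g,Y=1\}$ all lie in $[\kappa,1/\kappa]$.

**Definition 1.** Let $R^*_\Delta=\min\{R(G_{\mathtt Q}):F(G_{\mathtt Q})\le\Delta\}$. A Randomized Learning Algorithm (RLA) *$(\Delta,\alpha)$-learns* $\mathcal H$ with confidence $1-\beta$ if the following holds for every balanced distribution on which this problem is feasible. With probability at least $1-\beta$, it outputs an RC $f$ such that
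$$R(f)\le R^*_\Delta+\alpha\qquad\text{and}\qquad F(f)\le\Delta+\alpha.$$

An RLA $\mathscr A$ is $(\epsilon,\delta)$-DP if $\mathbb P\{\mathscr A(d)\in E\}\le e^\epsilon\mathbb P\{\mathscr A(d')\in E\}+\delta$ for all events $E$ and all datasets that differ in one record. We assume $\alpha,\epsilon\in(0,1]$ and $\beta\le1/4$, and write $\Lambda=\ln(|\mathcal H|/\beta)$. The letters $c,C$ denote positive constants that depend at most on $\kappa$, while $C_\alpha$ may also depend on $\alpha$.

**Offsets.** We let the posterior also carry a target rate. Put $\widetilde{\mathcal H}=\mathcal H\times\{0,1\}$. For $\mathtt Q$ on $\widetilde{\mathcal H}$, let $G_{\mathtt Q}$ be the Gibbs classifier of its first marginal, and define
$$\phi_{\mathtt Q}(x)=\mathbb E_{(h,b)\sim\mathtt Q}\Big[\frac{1+h(x)}2-b\Big],\qquad u_g(\mathtt Q)=\mathbb E[\phi_{\mathtt Q}(X)\mid S=g,Y=1].$$
Both are linear in $\mathtt Q$ and lie in $[-1,1]$. By the triangle inequality,
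$$F(G_{\mathtt Q})\le\operatorname{avg}|u_g(\mathtt Q)|+|\operatorname{avg}u_g(\mathtt Q)|. \tag{2}$$
We denote by $\mathtt Q^*$ an optimal distribution in Definition 1, with $\mathbb E b$ equal to its mean rate. Thus $\operatorname{avg}u_g(\mathtt Q^*)=0$ and $\operatorname{avg}|u_g(\mathtt Q^*)|\le\Delta$.

**Cells.** Given $0<m\le n/(2k)$, let $B=\lfloor n/(2mk)\rfloor$, so that $n/4\le Bmk\le n/2$. Cut from $d$ a sequence of $B$ consecutive batches with independent $\mathrm{Poisson}(mk)$ sizes. A *cell* is the list $x_1,x_2,\dots$ of the inputs of the positive records of one group in one batch.

The sizes sum to more than $n$ with probability at most $e^{-n/6}$, and our algorithms then return a fixed classifier. At the price of this probability, we may analyze them on an infinite sample. The $Bk$ cells are then independent, and those of group $g$ have $\mathrm{Poisson}(m\theta_g)$ size. Given the batch sizes, replacing one record changes at most two cells.

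## 3. Fair and Private Randomized Learning with Many Groups

Table 1 summarizes the results, whose exact conditions are in the theorems.

| Groups | Benchmark | Sample complexity | Theorems |
|---|---|---|---|
| Balanced | $\Delta\le c\alpha^2$ | $M_*+\sqrt{kM_*}$, with $M_*=\frac L{\alpha^4}+\frac L{\epsilon\alpha^3}$ | 2, 4 |
| Balanced | $\alpha^2\le\Delta\le\alpha$ | $k\,(L/\epsilon k)^{\Theta(\alpha^2/\Delta)}$ | 3, 5 |
| Balanced | $\alpha\le\Delta\le1/16$ | $k\,(L/\epsilon k)^{\Theta(\alpha)}$ | 3, 5 |
| Arbitrary, weighted by size | $\Delta=0$ | $k^{2/3}L^{1/3}+\sqrt{kL/\epsilon}$ | 6 |

Table 1: Worst case over classes with $\ln|\mathcal H|\le L$, for large $k$. The first row omits a factor $\sqrt{\ln(e/\delta)}$. The others omit factors that depend on $\alpha$.

### *3.1. Fairness of Randomized Classifiers from Pairs*

Take $m=\min\{1,n/(2k)\}$ and $M=Bkm^2$, so that $\frac14\min\{n,n^2/k\}\le M\le n/2$. Define
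$$\widehat\Pi(\mathtt Q,\mathtt Q')=\frac1M\sum_{\text{cells of size}\,\ge2}\phi_{\mathtt Q}(x_1)\,\phi_{\mathtt Q'}(x_2).$$
Its expectation is
$$\Pi(\mathtt Q,\mathtt Q')=\operatorname{avg}\,w_g\,u_g(\mathtt Q)u_g(\mathtt Q'),\qquad w_g=\frac{\mathbb P\{\mathrm{Poisson}(m\theta_g)\ge2\}}{m^2}\in\Big[\frac{\kappa^2}4,\frac1{2\kappa^2}\Big].$$
By (2), Jensen's inequality and $u_g^2\le|u_g|$,
$$F(G_{\mathtt Q})^2\le\frac{16}{\kappa^2}\Pi(\mathtt Q,\mathtt Q),\qquad\Pi(\mathtt Q^*,\mathtt Q^*)\le\frac\Delta{2\kappa^2}. \tag{3}$$

**Theorem 1.** *Fix a balanced distribution, a prior $\mathtt P$ on $\widetilde{\mathcal H}$ and $\lambda\in(0,1]$. With probability at least $1-\beta-e^{-n/6}$, for all $\mathtt Q,\mathtt Q'$,*
$$|\widehat\Pi(\mathtt Q,\mathtt Q')-\Pi(\mathtt Q,\mathtt Q')|\le\frac\lambda{\kappa^2}+\frac{\mathtt{KL}[\mathtt Q\|\mathtt P]+\mathtt{KL}[\mathtt Q'\|\mathtt P]+\ln(2/\beta)}{\lambda M},$$
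*and consequently*
$$F(G_{\mathtt Q})^2\le\frac{16}{\kappa^2}\Big[\widehat\Pi(\mathtt Q,\mathtt Q)+\frac\lambda{\kappa^2}+\frac{2\,\mathtt{KL}[\mathtt Q\|\mathtt P]+\ln(2/\beta)}{\lambda M}\Big].$$

The proof is in Appendix B.1. The number of pairs $M$ takes the place that the smallest group size has in [1, Theorem 1]. The bound concerns the average over all $k$ groups, including those never observed.

### *3.2. Private Randomized Learning Algorithms*

Let $a=c\alpha$ for a small constant $c$, and set $\tau=a^2(1+\frac1{2\kappa^2})$ and $T=\lceil a^{-2}\rceil$. Let $\gamma=\epsilon M/(50\sqrt{T\ln(e/\delta)})$ if $\delta>0$, and $\gamma=\epsilon M/(20T)$ if $\delta=0$. Consider the following RLA.

1. Compute $v=\min_{\mathtt Q}\{\widehat R(G_{\mathtt Q})+a^{-2}(\widehat\Pi(\mathtt Q,\mathtt Q)-\tau)_+\}$. Add Laplace noise of scale $10/(\epsilon a^2M)$, clip to $[0,1]$, and call the result $\rho$.
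2. Start from a fixed $\mathtt Q_0$. For $j=0,\dots,T-1$, draw $\tilde h_j\in\widetilde{\mathcal H}$ from the Gibbs posterior proportional to $e^{-\gamma s_j}$, where
$$s_j(h,b)=\widehat\Pi(\mathtt Q_j,\delta_{(h,b)})+\big(\widehat R(G_{\mathtt Q_j})-\rho\big)_+\widehat R(h),$$
and set $\mathtt Q_{j+1}=\frac j{j+2}\mathtt Q_j+\frac2{j+2}\delta_{\tilde h_j}$.
3. Output $G_{\mathtt Q_T}$.

Each $s_j$ is a cost-sensitive empirical risk. The fairness cost of accepting an individual is the current residual of *another* member of the same group.

**Theorem 2.** *Let $\Delta\le c\alpha^2$. Put $\chi=\sqrt{\ln(e/\delta)}$ if $\delta\in(0,1]$, and $\chi=1/\alpha$ if $\delta=0$. The RLA above is $(\epsilon,\delta)$-DP, and it $(\Delta,\alpha)$-learns $\mathcal H$ with confidence $1-\beta$ whenever*
$$\min\Big\{n,\frac{n^2}k\Big\}\ge C\Lambda\Big(\frac1{\alpha^4}+\frac\chi{\epsilon\alpha^3}\Big). \tag{4}$$
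*Without privacy, that is, with no Laplace noise and $\gamma=\infty$, the second term can be dropped.*

The proof is in Appendix B.2. Once $n\ge k$, condition (4) does not involve $k$ at all.

When $\Delta\gg\alpha^2$, second moments no longer separate unfairness $\Delta$ from $\Delta+\alpha$. We then need collisions of order about
$$\ell^*=\min\Big\{\frac1\alpha,\ \max\Big\{1,\frac\Delta{\alpha^2}\Big\}\Big\}.$$

**Theorem 3.** *For every $\Delta\in[0,1]$ there are an integer $\ell\le C\ell^*$ and an $(\epsilon,0)$-DP RLA that outputs a Gibbs classifier and $(\Delta,\alpha)$-learns $\mathcal H$ with confidence $1-\beta$ whenever*
$$n\ge C_\alpha\Big(\frac\Lambda\epsilon+k^{1-1/\ell}\Big(\frac\Lambda\epsilon\Big)^{1/\ell}\Big).$$

The proof is in Appendix B.3. This RLA makes a single draw from a fairness-penalized Gibbs posterior, as in [1]. The posterior is over short mixtures, and its penalty is computed from collisions.

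### *3.3. Lower Bounds*

The lower bounds in this paper concern confidence $3/4$ and $(\epsilon,\delta)$-DP with $0\le\delta\le\epsilon$. The output may be any RC, inside or outside the convex hull of $\mathcal H$. With $\epsilon=1$, the bounds hold for non-private algorithms as well.

**Theorem 4.** *Let $\Delta\le\alpha\le c$, $L\ge C\ln(1/\alpha)$ and $k\ge C$. There is a class with $\ln|\mathcal H|\le L$ such that every $(\epsilon,\delta)$-DP RLA that $(\Delta,\alpha)$-learns it needs*
$$\min\Big\{n,\frac{n^2}k\Big\}\ge c\,\min\Big\{k,\frac L{\alpha^2}\Big\}\Big(\frac1{\alpha^2}+\frac1{\epsilon\alpha}\Big).$$

The proof is in Appendix B.4. For $k\ge L/\alpha^2$ the bound matches (4) up to the factor $\chi$. Solving for $n$ gives the formula in the abstract. For $k\le L/\alpha^2$, a sample size linear in $k$ is unavoidable.

Theorems 2 and 4 quantify the tension between fairness and privacy. Fix $\alpha$, and take $\Delta=\delta=0$ and $k\ge L/\alpha^2$. Fairness alone costs $\Theta(\sqrt{kL})$ samples. Privacy alone costs $O(L/\epsilon)$, by one draw from the Gibbs posterior. Together they cost $\Theta(\sqrt{kL/\epsilon}+L/\epsilon)$. At $\epsilon=\sqrt{L/k}$, each requirement alone can be met with $O(\sqrt{kL})$ samples, while meeting both takes $\Theta(k^{3/4}L^{1/4})$.

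The next bound holds for every class.

**Theorem 5.** *Let $\mathcal H$ have VC dimension $D\ge4$, and let $\alpha\le c$, $\Delta\le1/16$ and $k\ge CD/\alpha^2$. There is an integer $\ell\ge\max\{2,c\ell^*\}$, depending only on $\Delta$ and $\alpha$ and equal to $2$ if $\Delta=0$, such that every $(\epsilon,\delta)$-DP RLA that $(\Delta,\alpha)$-learns $\mathcal H$ needs*
$$n\ge c\,k^{1-1/\ell}\,(D/\epsilon)^{1/\ell}.$$

The proof is in Appendix B.5. Together with Theorem 3, it shows that the exponent of $k$ is $1-\Theta(1/\ell^*)$.

### *3.4. Groups of Arbitrary Size*

The measure (1) gives every group the same weight, so it cannot be controlled if groups may be arbitrarily rare. For general distributions we put $\pi_g=\mathbb P\{S=g\mid Y=1\}$ and use
$$F^\pi(f)=\sum_g\pi_g\Big|r_g(f)-\sum_{g'}\pi_{g'}r_{g'}(f)\Big|.$$

**Theorem 6.** *In Definition 1, replace $F$ by $F^\pi$, and replace balance by the sole assumption $\mathbb P\{Y=1\}\ge\kappa$.*

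*(i) An $(\epsilon,0)$-DP RLA that outputs a Gibbs classifier $(0,\alpha)$-learns $\mathcal H$ with confidence $1-\beta$ whenever*
$$n\ge C_\alpha\big(k^{2/3}\Lambda^{1/3}+\sqrt{k\Lambda/\epsilon}+\Lambda/\epsilon\big).$$

*(ii) If $\mathcal H$ has VC dimension $D\ge4$, $\alpha\le c$ and $k\ge CD/\alpha^2$, every $(\epsilon,\delta)$-DP RLA that $(0,\alpha)$-learns $\mathcal H$ needs*
$$n\ge c\big(k^{2/3}D^{1/3}+\sqrt{kD/\epsilon}\big).$$

The proof is in Appendix B.6.

## 4. Discussion and Conclusions

Learning a classifier that is fair on average over many groups does not require estimating the rate of any one of them. It requires enough collisions, of an order set by the unfairness allowed to the benchmark. The privacy noise must be small compared with the number of collisions, which can be far below $n$. This is why the two costs compound.

The results have limits. They concern the average group, and give no guarantee to a particular unobserved one. The lower bounds are for predictions that do not use the sensitive attribute. The guarantees are statistical, and we do not claim that the algorithms run in polynomial time. The optimal dependence on $\alpha$ under pure DP remains open, as does the exact constant in the exponent $1-\Theta(1/\ell^*)$.

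## Appendix A. State-of-the-art results

We use the standard inequalities of Chernoff, Hoeffding, Bernstein, McDiarmid, Pinsker and Paley–Zygmund. The *sensitivity* of a statistic is its largest change when one record is replaced.

**Theorem 7** ([4, 24])**.**

*(i) Adding Laplace noise of scale $\sigma/\epsilon$ to a statistic of sensitivity $\sigma$ is $(\epsilon,0)$-DP.*

*(ii) If each of $N$ scores $s(i)$ has sensitivity $\sigma$, drawing $i$ with probability proportional to $e^{-\gamma s(i)}$ is $(2\gamma\sigma,0)$-DP, and $\mathbb E\,e^{\gamma(s(i)-\min s)}\le N$.*

*(iii) Privacy parameters add under adaptive composition. Moreover, for every $\delta>0$, a composition of $T$ steps that are each $(\epsilon_0,0)$-DP is $\big(\epsilon_0\sqrt{2T\ln(1/\delta)}+T\epsilon_0(e^{\epsilon_0}-1),\,\delta\big)$-DP.*

**Theorem 8** (cf. [15])**.** *Suppose that two random datasets can be coupled so that they differ in at most $K$ records in expectation. The corresponding outputs of an $(\epsilon,\delta)$-DP algorithm with $\delta\le\epsilon\le1$ are then within total variation distance $3\epsilon K$.*

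Indeed, each replacement costs at most $e^\epsilon-1+\delta\le3\epsilon$. With $\epsilon=1$ the conclusion holds for every algorithm.

**Theorem 9** ([25])**.** *For every probability measure on a finite subset of $\mathbb R^J$ and every $\nu\in(0,1/2]$, some $O(\frac J\nu\ln\frac J\nu)$ points of the subset meet every halfspace of measure at least $\nu$.*

## Appendix B. Proofs

### *Appendix B.1. Proof of Theorem 1*

Fix two elements of $\widetilde{\mathcal H}$. For their point masses, $M\widehat\Pi$ is a sum of independent variables $Z_i\in[-1,1]$, one for each cell, with $\sum_i\mathbb EZ_i^2\le M/\kappa^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E\,e^{\pm\lambda M(\widehat\Pi-\Pi)}\le e^{\lambda^2M/\kappa^2}.$$
Integrate over $\mathtt P\otimes\mathtt P$ and apply Markov's inequality, at level $\beta/2$ for each sign. Then change the measure to $\mathtt Q\otimes\mathtt Q'$ by the Donsker–Varadhan inequality. The first claim follows because $\widehat\Pi$ and $\Pi$ are bilinear and the divergence is additive on products. The second follows from (3). □

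### *Appendix B.2. Proof of Theorem 2*

*Privacy.* Condition on the batch sizes, which do not depend on the data. The statistic $\widehat\Pi$ has sensitivity at most $4/M$, and $n\ge2M$. Hence $v$ has sensitivity at most $5/(a^2M)$, and Step 1 is $(\epsilon/2,0)$-DP. Given the earlier outputs, $s_j$ has sensitivity at most $4/M+2/n\le5/M$, so each draw is $(10\gamma/M,0)$-DP. By Theorem 7(iii), Step 2 is $(\epsilon/2,\delta)$-DP.

*A good event.* Let $e_j=s_j(\tilde h_j)-\min s_j$, and let $\bar e=\sum_{j<T}\frac{2(j+1)}{T(T+1)}e_j$. The weights sum to one. Theorem 7(ii) and convexity therefore give $\mathbb Ee^{\gamma\bar e}\le2|\mathcal H|$. Apply Theorem 1 with the uniform prior and $\lambda=\kappa^2a^2/2$, together with Hoeffding's inequality, the Laplace tail bound and Markov's inequality. Under (4), with probability at least $1-\beta$, the Laplace noise has magnitude at most $a$ and
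$$\sup_{\mathtt Q,\mathtt Q'}|\widehat\Pi-\Pi|\le a^2,\qquad\max_h|\widehat R(h)-R(h)|\le a^2,\qquad\bar e\le a^2.$$
We work on this event, and choose the constant in the theorem so that $\Delta\le a^2$.

*Step 1.* By (3), $\widehat\Pi(\mathtt Q^*,\mathtt Q^*)\le\tau$. Thus $0\le v\le\widehat R(G_{\mathtt Q^*})\le1$. It follows that $|\rho-v|\le a$ and $\rho\le R^*_\Delta+2a$. A minimizer $\mathtt Q^\circ$ in Step 1 satisfies $\widehat\Pi(\mathtt Q^\circ,\mathtt Q^\circ)\le\tau+a^2$ and $\widehat R(G_{\mathtt Q^\circ})\le\rho+a$. Therefore the convex function
$$\Phi(\mathtt Q)=\tfrac12\Pi(\mathtt Q,\mathtt Q)+\tfrac12\big(R(G_{\mathtt Q})-\rho\big)_+^2$$
satisfies $\Phi(\mathtt Q^\circ)\le Ca^2$.

*Step 2.* The gradient of $\Phi$ at $\mathtt Q_j$ is the linear functional
$$\psi_j(\mathtt Q)=\Pi(\mathtt Q_j,\mathtt Q)+\big(R(G_{\mathtt Q_j})-\rho\big)_+R(G_{\mathtt Q}).$$
On point masses it differs from $s_j$ by at most $3a^2$. By convexity,
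$$\psi_j(\delta_{\tilde h_j})-\psi_j(\mathtt Q_j)\le\psi_j(\mathtt Q^\circ)-\psi_j(\mathtt Q_j)+6a^2+e_j\le\Phi(\mathtt Q^\circ)-\Phi(\mathtt Q_j)+6a^2+e_j.$$
In a step of length $\eta=2/(j+2)$, the second-order term of $\Phi$ is at most $\eta^2(\kappa^{-2}+\frac12)\le2\eta^2/\kappa^2$. So $\zeta_j=\Phi(\mathtt Q_j)-\Phi(\mathtt Q^\circ)$ obeys
$$\zeta_{j+1}\le(1-\eta)\zeta_j+\eta(6a^2+e_j)+2\eta^2/\kappa^2.$$
Multiplying by $(j+1)(j+2)$ and summing over $j<T$ gives
$$\zeta_T\le6a^2+\bar e+\frac8{\kappa^2(T+1)}\le Ca^2.$$
Hence $\Phi(\mathtt Q_T)\le Ca^2$. By (3), $F(G_{\mathtt Q_T})\le Ca$, and also $R(G_{\mathtt Q_T})\le\rho+Ca\le R^*_\Delta+Ca$. The choice $a=c\alpha$ completes the proof. Without privacy, the noise and $\bar e$ vanish, and only the first term of (4) is used. □

### *Appendix B.3. Proof of Theorem 3*

*A polynomial in place of the absolute value.* For odd $t$, the identity $W(\sin\varphi)=\sin(t\varphi)/(t\sin\varphi)$ defines an even polynomial $W$ of degree $t-1$. On $[-1,1]$,
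$$|W(u)|\le\min\Big\{1,\frac1{t|u|}\Big\},\qquad W(u)\ge\tfrac12\ \text{ for }|u|\le\tfrac1t. \tag{5}$$
The second bound holds because $|t\varphi|\le\pi/2$ in that range.

By (5), $I=\int_0^1W^4$ lies in $[\frac1{16t},\frac4{3t}]$, and $\int_0^1zW(z)^4dz\le t^{-2}$. Define
$$p(u)=I^{-1}\int_0^u(u-z)W(z)^4\,dz.$$
This is an even, nonnegative, convex polynomial of degree less than $4t$. On $[-1,1]$ it is $1$-Lipschitz, and
$$|u|-\frac{16}t\le p(u)\le|u|,\qquad p(u)\ge\frac{tu^2}{50}\ \text{ for }|u|\le\frac1t. \tag{6}$$
Let $t$ be the least odd integer above $C_1\ell^*$, for a large absolute constant $C_1$, and let $\ell=\lceil8t/\kappa^2\rceil$.

*Removing the unknown group sizes.* Write
$$\omega(\theta)=\mathbb P\{\mathrm{Binomial}(\ell,\kappa\theta)\ge4t\}=\sum_{i=4t}^{\ell}b_i\theta^i.$$
For $\theta\in[\kappa,1/\kappa]$ the binomial mean is at least $8t$, so $1-e^{-t}\le\omega(\theta)\le1$. Form the cells with $m=\min\{\frac\kappa{2t},\frac n{2k}\}$. Then
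$$\omega_g:=e^{-m\theta_g}\omega(\theta_g)\in[1-1/t,\,1].$$
For a polynomial $q(u)=\sum_{j\le4t}q_ju^j$, put
$$\widehat E_q(\mathtt Q)=\frac1{Bk}\sum_{i=4t}^\ell\ \sum_{\text{cells of size }i}\frac{b_i\,i!}{m^i}\sum_jq_j\prod_{l=1}^j\phi_{\mathtt Q}(x_l).$$
A cell of group $g$ has size $i$ with probability $e^{-m\theta_g}(m\theta_g)^i/i!$. Hence $\mathbb E\widehat E_q(\mathtt Q)=\operatorname{avg}\omega_g\,q(u_g(\mathtt Q))$. The statistic $\widehat F=\widehat E_p+|\widehat E_{\mathrm{id}}|$ therefore estimates
$$\widetilde F(\mathtt Q)=\operatorname{avg}\omega_g\,p(u_g)+|\operatorname{avg}\omega_g\,u_g|.$$

*Comparison with $F$.* By (6) and $\operatorname{avg}u_g(\mathtt Q^*)=0$, we have $\widetilde F(\mathtt Q^*)\le\Delta+\Delta/t$.

Conversely, fix $\mathtt Q$, and let $z=\operatorname{avg}|u_g|$ and $z_0=\min\{z,1/t\}$. Jensen's inequality gives $\operatorname{avg}\omega_gp(u_g)\ge(1-1/t)p(z)$. By (2) and (6),
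$$F(G_{\mathtt Q})\le\widetilde F(\mathtt Q)+z-p(z)+2z/t\le\widetilde F(\mathtt Q)+18z_0.$$
Moreover $\widetilde F(\mathtt Q)\ge\frac23p(z_0)\ge tz_0^2/75$. Thus
$$F(G_{\mathtt Q})\le\widetilde F(\mathtt Q)+18\min\Big\{\frac1t,\sqrt{75\widetilde F(\mathtt Q)/t}\Big\}. \tag{7}$$

*The algorithm.* Let $a=\alpha^2/100$ and $T=\lceil4/a^2\rceil$. Let $\mathcal Q$ be the set of empirical distributions of $T$-tuples from $\widetilde{\mathcal H}$, so that $\ln|\mathcal Q|\le C_\alpha\Lambda$. Sampling $T$ elements from $\mathtt Q^*$ (Maurey's argument) shows that some $\mathtt Q^\flat\in\mathcal Q$ satisfies
$$|R(G_{\mathtt Q^\flat})-R^*_\Delta|+\operatorname{avg}|u_g(\mathtt Q^\flat)-u_g(\mathtt Q^*)|\le2/\sqrt T\le a.$$
In particular $\widetilde F(\mathtt Q^\flat)\le\Delta+\Delta/t+2a$. The RLA draws $\mathtt Q\in\mathcal Q$ as in Theorem 7(ii), calibrated to be $(\epsilon,0)$-DP, with the score
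$$\widehat R(G_{\mathtt Q})+a^{-1}\big(\widehat F(\mathtt Q)-\Delta-\Delta/t-3a\big)_+.$$

Let $M_\ell=Bkm^\ell$. Then $n\ge M_\ell\ge\min\{n,n^\ell/k^{\ell-1}\}/C_\alpha$. So the hypothesis on $n$ makes $M_\ell$ as large a multiple of $\Lambda/\epsilon$ as we wish.

In $Bk\widehat E_p$ and $Bk\widehat E_{\mathrm{id}}$, the contribution of a cell is bounded by $C_\alpha m^{-\ell}$, and so is its second moment. Hence the score has sensitivity at most $C_\alpha/M_\ell$. By the inequalities of Bernstein and Hoeffding and by Theorem 7(ii), the following hold with probability at least $1-\beta$:

- $|\widehat F-\widetilde F|\le a$ and $|\widehat R-R|\le a$ on all of $\mathcal Q$;
- the score of the drawn $\mathtt Q$ exceeds the minimum score by at most $a$.

The penalty of $\mathtt Q^\flat$ then vanishes, so the score of $\mathtt Q$ is at most $\widehat R(G_{\mathtt Q^\flat})+a\le2$. It follows that
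$$R(G_{\mathtt Q})\le R^*_\Delta+4a,\qquad\widetilde F(\mathtt Q)\le\Delta+\Delta/t+6a.$$
If $\ell^*=1/\alpha$, then $1/t\le\alpha/C_1$. Otherwise $\Delta\le\alpha^2\ell^*$, so that $\Delta/t\le\alpha^2/C_1$ and $\widetilde F(\mathtt Q)/t\le3\alpha^2/C_1$. In both cases (7) gives $F(G_{\mathtt Q})\le\Delta+\alpha$. □

### *Appendix B.4. Proof of Theorem 4*

*A common frame.* All our lower bounds use distributions of the following form. The label $Y$ is uniform and independent of $S$, and $S$ is uniform unless stated otherwise. With probability $1/2$ a record is *informative*, and $X\sim\mu_Y$. Otherwise it is *neutral*, and $X\sim P_S$.

With uniform $S$ such a distribution is balanced. Writing $Pf$ for an expectation and $A(f)=(\mu_+f-\mu_-f)/2\le1$, we have
$$R(f)=\tfrac12-\tfrac14A(f),\qquad F(f)=\tfrac14\operatorname{avg}_g\big|P_gf-\operatorname{avg}_{g'}P_{g'}f\big|. \tag{8}$$
If some feasible Gibbs classifier has $A=1$, a successful output must have $A(f)\ge1-4\alpha$.

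The distribution will be random, and will depend on a uniform binary vector $\sigma$ of length $J$. We use Assouad's argument in the following form.

**Lemma 1.** *Suppose that flipping any one coordinate of $\sigma$ changes the law of the output by at most $1/10$ in total variation. Then every estimate of $\sigma$ based on the output is wrong in at least $J/10$ coordinates with probability at least $0.38$.*

*Proof.* Each coordinate is wrong with probability at least $0.45$. If $q$ is the probability in question, the expected fraction of wrong coordinates is at most $0.1+0.9q$. □

**Lemma 2.** *For $a\le1/4$ there is $\mathcal V\subset\{\pm1\}^J$ whose convex hull contains $[-a,a]^J$, with $\ln|\mathcal V|\le C(a^2J+\ln(1/a))$.*

*Proof.* Split the coordinates into $q\le8a^2J+1$ sets $I$ of size at most $1/(4a^2)$. Fix $y\in\mathbb R^J$ and let $v$ be uniform on $\{\pm1\}^J$. By symmetry and the Paley–Zygmund inequality, with probability at least $3/32$,
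$$\langle y_I,v_I\rangle\ge\|y_I\|_2/2\ge a\|y_I\|_1.$$
So the halfspace $\{v:\langle y,v\rangle\ge a\|y\|_1\}$ has measure at least $(3/32)^q$. By Theorem 9, a set $\mathcal V$ with $\ln|\mathcal V|\le C(q+\ln J)$ meets all these halfspaces. Its support function then dominates that of $[-a,a]^J$. Finally, $\ln J\le q+2\ln(1/a)$. □

*The instance.* Let $a=2000\alpha$ and $J=\lfloor c_1\min\{k,L/a^2\}\rfloor$, for a small absolute constant $c_1$. The inputs are the two *signs* $\pm1$ and the *types* $(j,e)\in\{1,\dots,J\}\times\{\pm1\}$. For $v\in\mathcal V$, set $h_v(\pm1)=\pm1$ and $h_v(j,e)=ev_j$. This class has $\ln|\mathcal H|\le L$.

Let $\mu_y$ be the point mass at the sign $y$. Draw $\sigma\in\{\pm1\}^J$, and give each group an independent uniform type $(j_g,e_g)$. Under $P_g$, with probability $1/2$ the input is the type $(j_g,e_g)$. Otherwise it is a random sign with mean $-ae_g\sigma_{j_g}$.

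By Lemma 2, the function with $f^*(\pm1)=\pm1$ and $f^*(j,e)=ae\sigma_j$ is a Gibbs classifier. It has $A(f^*)=1$ and $P_gf^*=0$ for all $g$, so it is exactly fair.

*A successful output reveals $\sigma$.* For any $f$, the values of $P_gf$ at the types $(j,+1)$ and $(j,-1)$ differ by
$$\tfrac12\big(f(j,+1)-f(j,-1)\big)-a\sigma_jA(f).$$
Estimate $\sigma_j$ by the sign of the first term. If the estimate is wrong and $A(f)\ge1/2$, this difference has magnitude at least $a/2$.

Call $j$ *thin* if one of its two types belongs to fewer than $k/(4J)$ groups. This has probability at most $2e^{-k/(16J)}$. So, with probability at least $0.99$, at most $J/20$ indices are thin.

Under the hypothesis of Lemma 1, with probability at least $0.37$ there are at least $J/20$ indices that are wrong and not thin. On this event either $A(f)<1/2$, or (8) gives
$$F(f)\ge\frac1{4k}\cdot\frac J{20}\cdot\frac k{4J}\cdot\frac a2=\frac a{640}>2\alpha\ge\Delta+\alpha.$$
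The learner would fail with probability above $1/4$. Hence the hypothesis of Lemma 1 must be false.

*The sample reveals little.* Condition on the following variables, whose joint law does not depend on $\sigma$:

- the group and label of each record, whether it is neutral, and whether its input is a sign or a type;
- all the indices $j_g$;
- the signs $e_g$ of the groups with at least two records.

The records are then independent. A record that is alone in its group has a law that does not depend on $\sigma$, because its $e_g$ is still uniform. Flipping $\sigma_j$ therefore affects only the neutral signs in groups with $j_g=j$ and at least two records. Their expected number is at most $M_0/J$, where $M_0=\min\{n,n^2/k\}$.

Each affected sign changes its mean between $a$ and $-a$. This costs $a$ in total variation and at most $3a^2$ in divergence. By Pinsker's inequality and Theorem 8, the law of the output changes by at most
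$$\min\big\{\sqrt{3a^2M_0/(2J)},\ 3\epsilon aM_0/J\big\}.$$
Both quantities must exceed $1/10$. Thus $M_0\ge cJ\,(a^{-2}+(\epsilon a)^{-1})$, as claimed. □

### *Appendix B.5. Proof of Theorem 5*

**Lemma 3.** *For odd $t$ and $0<z\le1/4$, there are symmetric random variables $U,V\in[-1,1]$ with the same moments up to order $t$, such that $\mathbb E|U|\le7z^2/t$ and $\mathbb E|V|\ge z/(2t)$.*

*Proof.* Let $W$ be as in (5), and let $q$ be an even polynomial of degree at most $t$. Then $qW$ is a polynomial of degree at most $t$ in $u^2$. Lagrange interpolation in $u^2$ gives
$$q(z/t)=\sum_{j=0}^tw_j\,q(j/t),\qquad w_j=\frac{W(j/t)}{W(z/t)}\prod_{0\le i\le t,\ i\ne j}\frac{z^2-i^2}{j^2-i^2}.$$
For $j\ge1$, the numerator of the product has magnitude at most $z^2(t!)^2/j^2$. Its denominator has magnitude $(t-j)!(t+j)!/2\ge(t!)^2/2$. By (5), $|w_j|\le4z^2/j^3$, and so $\sum_{j\ge1}j|w_j|\le7z^2<1$.

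Taking $q=1$ gives $\sum_jw_j=1$. Thus $w_0>0$, and $Z=\sum_jw_j^+=1+\sum_jw_j^-$ lies in $[1,2]$. Let $|U|$ have law $Z^{-1}\sum_jw_j^+\delta_{j/t}$, and let $|V|$ have law $Z^{-1}(\delta_{z/t}+\sum_jw_j^-\delta_{j/t})$. Give both independent uniform signs. The even moments agree by the interpolation identity, and the odd ones vanish. □

*Parameters.* Put $\Delta_0=\min\{\Delta,\alpha\}$. Let $t$ be the largest odd positive integer not exceeding $c_1\Delta_0/\alpha^2$, for a small absolute constant $c_1$, and apply Lemma 3 with $z=4000\alpha t$. If there is no such integer, take $t=1$, $U=0$ and $V=\pm2000\alpha$. In both cases the moments agree up to order $t$, and
$$\mathbb E|U|\le\Delta_0/50,\qquad\mathbb E|V|\ge2000\alpha.$$
Set $\ell=t+1$, so that $\ell\ge\max\{2,c\ell^*\}$.

*The instance.* Let $J=\lfloor D/4\rfloor$, and identify $4J$ shattered points with $\{1,\dots,J\}\times\{\pm1\}^2$. Let $\mu_y$ be uniform on the points $(j,y,y)$.

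Reserve $k_0=2\lfloor k/4\rfloor$ groups to use up the fairness budget. Half of them have $P_g=\frac{1+\eta}2\mu_++\frac{1-\eta}2\mu_-$, and the other half have $-\eta$ in place of $\eta$. We choose $\eta\in[0,1]$ so that $k_0\eta/(4k)=\Delta-\Delta_0$, which is possible since $\Delta\le1/16$.

Divide the remaining groups into $J$ blocks, of sizes $k_j\in[k/(4J),2k/J]$. Draw $\sigma\in\{1,2\}^J$ and independent copies $U_g,V_g$ of $U,V$. For $g$ in block $j$, let $P_g$ be the law of $(j,x_1,x_2)$, where the two signs are independent, $x_{\sigma_j}$ has mean $U_g$, and the other sign has mean $V_g$.

Some $h^*\in\mathcal H$ satisfies $h^*(j,x_1,x_2)=x_{\sigma_j}$. It has $A(h^*)=1$, and by (8),
$$F(h^*)\le\Delta-\Delta_0+\frac1{2k}\sum_g|U_g|.$$
By Markov's inequality, $h^*$ is feasible with probability at least $0.99$.

*A successful output reveals $\sigma$.* Expand an output as
$$f(j,x_1,x_2)=f_{j0}+f_{j1}x_1+f_{j2}x_2+f_{j3}x_1x_2,$$
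with coefficients in $[-1,1]$. The numbers $A_j=f_{j1}+f_{j2}$ are at most $1$, and their mean is $A(f)$. Estimate $\sigma_j$ by the index of the larger of $f_{j1}$ and $f_{j2}$.

If this estimate is wrong, the coefficient of $V_g$ in $P_gf$ is at least $A_j/2$. Multiplying each term by $\operatorname{sgn}V_g$ then shows that, for every $y\in[-1,1]$,
$$\sum_{g\in\text{block }j}|P_gf-y|\ge\tfrac12(A_j)_+\,k_j\,\mathbb E|V|-\xi_j.$$
Here, with sums over the block,
$$\xi_j=2\Big|\sum\operatorname{sgn}V_g\Big|+\Big|\sum(|V_g|-\mathbb E|V|)\Big|+\Big|\sum U_g\operatorname{sgn}V_g\Big|+\Big|\sum U_g|V_g|\Big|.$$
Each sum has independent centered terms, so $\mathbb E\xi_j\le5\sqrt{k_j}$. Since $k\ge CD/\alpha^2$, we have $\sum_j\xi_j\le\alpha k$ with probability at least $0.99$.

If at least $J/10$ estimates are wrong and $A(f)\ge1-4\alpha$, the sum of $A_j$ over the wrong indices is at least $J/10-4\alpha J\ge J/20$. So, under the hypothesis of Lemma 1, with probability at least $0.37$,
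$$A(f)\ge1-4\alpha\quad\Longrightarrow\quad\min_{y\in[-1,1]}\frac1k\sum_{g\text{ in the blocks}}|P_gf-y|\ge\frac{\mathbb E|V|}{160}-\alpha. \tag{9}$$

The reserved groups contribute at least $(\Delta-\Delta_0)A(f)$ to $F(f)$. Hence, with probability at least $0.36$, the classifier $h^*$ is feasible and the output either has excess risk above $\alpha$ or satisfies
$$F(f)\ge(\Delta-\Delta_0)(1-4\alpha)+\frac{2000\alpha}{640}-\frac\alpha4>\Delta+\alpha.$$
The hypothesis of Lemma 1 must therefore be false.

*The sample reveals little.* Condition on the group and label of each record, and on whether it is neutral. Different groups are then independent. If a group has $n_g\le t$ records, their joint law depends only on the moments of $U$ and $V$ up to order $t$, so it does not depend on $\sigma$.

Flipping $\sigma_j$ can thus be coupled so as to change only the groups of block $j$ with $n_g>t$. We have $n_g\mathbf 1\{n_g>t\}\le(t+1)\binom{n_g}{t+1}$, and the right side has mean at most $(n/k)^\ell$. By Theorem 8, we must have
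$$3\epsilon\cdot\frac{2k}J\Big(\frac nk\Big)^\ell>\frac1{10}.$$
Since $J\ge D/8$, this is the claim. □

### *Appendix B.6. Proof of Theorem 6*

*Part (i).* List the positive records of each group in their order of appearance. Let $\widehat\Gamma(\mathtt Q)$ be the sum of $\phi_{\mathtt Q}(x)\phi_{\mathtt Q}(x')$ over all consecutive pairs $x,x'$ in these lists. Replacing a record creates or deletes at most six terms, so the sensitivity is at most $6$.

With $\lambda_g=n\mathbb P\{S=g,Y=1\}$, the mean of $\widehat\Gamma$ is $\Gamma(\mathtt Q)=\sum_gw_gu_g(\mathtt Q)^2$, where now
$$w_g=\lambda_g-1+(1-\lambda_g/n)^n\ge\lambda_g-2(1-e^{-\lambda_g/2})\ge c\min\{\lambda_g,\lambda_g^2\}.$$
The first inequality follows, for $n\ge2$, by comparing derivatives in $\lambda_g$. By the Cauchy–Schwarz inequality,
$$F^\pi(G_{\mathtt Q})\le\frac2{\kappa n}\sum_g\lambda_g|u_g|\le\frac Cn\sqrt{(k+n)\,\Gamma(\mathtt Q)}. \tag{10}$$
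Since $\Delta=0$, we have $\Gamma(\mathtt Q^*)=0$.

Let $a=c\alpha$ and $\tau=a^2n^2/(k+n)$. The hypothesis on $n$ makes $\tau$ as large a multiple of $\sqrt{n\Lambda}+\Lambda/\epsilon$ as we wish. Let $K(\mathtt Q,\mathtt Q')=\mathbb E(G_{\mathtt Q}(X)-G_{\mathtt Q'}(X))^2$, and let $\widehat K$ be its empirical version. Both $\widehat\Gamma$ and $\widehat K$ are quadratic forms, so a union bound over pairs of elements of $\widetilde{\mathcal H}$ controls them uniformly. By the inequalities of McDiarmid and Hoeffding, with probability at least $1-\beta/2$, for all arguments,
$$|\widehat\Gamma-\Gamma|\le\tau,\qquad|\widehat K-K|\le a^2,\qquad|\widehat R-R|\le a.$$

Let $\mathcal Q$ be the set of empirical distributions of $\lceil a^{-2}\rceil$-tuples from $\mathcal H$. The RLA draws $\mathtt Q'\in\mathcal Q$ as in Theorem 7(ii), calibrated to be $(\epsilon,0)$-DP, with the score
$$\min_{\mathtt Q}\Big\{\widehat R(G_{\mathtt Q})+a^{-2}\big(\widehat K(\mathtt Q,\mathtt Q')-2a^2\big)_++\tau^{-1}\big(\widehat\Gamma(\mathtt Q)-\tau\big)_+\Big\}.$$
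This score has sensitivity at most $11/\tau$. Sampling from $\mathtt Q^*$ shows that some element of $\mathcal Q$ has $K(\mathtt Q^*,\cdot)\le a^2$, and hence score at most $\widehat R(G_{\mathtt Q^*})$. With probability at least $1-\beta/2$, the drawn $\mathtt Q'$ therefore has score at most $\widehat R(G_{\mathtt Q^*})+a\le2$.

The $\mathtt Q$ attaining this score satisfies
$$R(G_{\mathtt Q})\le R_0^*+3a,\qquad K(\mathtt Q,\mathtt Q')\le5a^2,\qquad\Gamma(\mathtt Q)\le4\tau.$$
By (10), $F^\pi(G_{\mathtt Q})\le Ca$. Passing from $\mathtt Q$ to $\mathtt Q'$ changes $R$ and $F^\pi$ by at most $\sqrt{K(\mathtt Q,\mathtt Q')/\kappa}\le Ca$. This proves (i).

*Part (ii).* The second term is Theorem 5 with $\Delta=0$, since $F^\pi=F$ on its instances.

For the first term, use the blocks of Appendix B.5 with no reserved groups and $U=0$. Let $m=(c_1J/k)^{1/3}\le1/2$, for a small absolute constant $c_1$, and suppose that $n\le mk/2$. Each group is independently *heavy* with probability $m$, in which case $\lambda_g=1$ and $V_g=0$. Otherwise $\lambda_g=m$ and $V_g$ is a uniform sign. Let $\mathbb P\{S=g\}$ be proportional to $\lambda_g$. The classifier $h^*$ is exactly fair and has $A(h^*)=1$.

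Draw $\mathrm{Poisson}(\lambda_g)$ records from each group, shuffle them, and give the first $n$ to the learner. Since $\sum_g\lambda_g\ge mk\ge2n$ and $mk$ is large, there are enough records with probability at least $0.99$. If there are not, we output a fixed classifier.

Consider a group in block $j$, and let $P_0$ be the law of one of its records when $V_g=0$. With respect to $\sum_iP_0^{\otimes i}/i!$, its list of $i$ records has density
$$me^{-1}+(1-m)e^{-m}m^i\,\Psi_{\sigma_j},$$
where $0\le\Psi_{\sigma_j}\le2^i$, and $\Psi_{\sigma_j}=1$ for $i\le1$. The $\chi^2$ divergence between the two values of $\sigma_j$ is therefore at most
$$\frac em\sum_{i\ge2}\frac{(2m)^{2i}}{i!}\le Cm^3.$$
The groups are independent, so flipping $\sigma_j$ costs at most $(2k/J)Cm^3=2Cc_1$ in Kullback–Leibler divergence. For small $c_1$, the hypothesis of Lemma 1 holds. Hence (9) holds with probability at least $0.37$, now with $\mathbb E|V|\ge1/2$.

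Finally, $\mathbb E\sum_g\lambda_g\le2mk$, so with probability at least $0.99$ every $\pi_g$ is at least $1/(200k)$. With probability at least $0.35$, the output then has excess risk above $\alpha$ or
$$F^\pi(f)\ge\frac1{800}\Big(\frac1{320}-\alpha\Big)>\alpha.$$
This contradicts confidence $3/4$. Hence $n>mk/2\ge c\,k^{2/3}D^{1/3}$. □

## References

[1] L. Oneto, M. Donini, M. Pontil, J. Shawe-Taylor, Randomized learning and generalization of fair and private classifiers: from PAC-Bayes to stability and differential privacy, Neurocomputing 416 (2020).

[2] M. Hardt, E. Price, N. Srebro, Equality of opportunity in supervised learning, in: Neural Information Processing Systems, 2016.

[3] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach, A reductions approach to fair classification, in: International Conference on Machine Learning, 2018.

[4] C. Dwork, A. Roth, The algorithmic foundations of differential privacy, Foundations and Trends in Theoretical Computer Science 9 (2014).

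[5] M. Donini, L. Oneto, S. Ben-David, J. Shawe-Taylor, M. Pontil, Empirical risk minimization under fairness constraints, in: Neural Information Processing Systems, 2018.

[6] M. Jagielski, M. Kearns, J. Mao, A. Oprea, A. Roth, S. Sharifi-Malvajerdi, J. Ullman, Differentially private fair learning, in: International Conference on Machine Learning, 2019.

[7] X. Hou, L. Zhang, Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness, arXiv:2410.16477.

[8] G. Xue, Y. Yu, Federated fairness-aware classification under differential privacy, arXiv:2603.24392.

[9] J. Bastian, B. Leblanc, P. Germain, A. Habrard, C. Largeron, G. Metzler, E. Morvant, P. Viallard, PAC-Bayesian generalization guarantees for fairness on stochastic and deterministic classifiers, arXiv:2602.11722.

[10] M. Kearns, S. Neel, A. Roth, Z. S. Wu, Preventing fairness gerrymandering: auditing and learning for subgroup fairness, in: International Conference on Machine Learning, 2018.

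[11] L. Monteiro Paes, A. T. Suresh, A. Beutel, F. P. Calmon, A. Beirami, Multi-group fairness evaluation via conditional value-at-risk testing, arXiv:2312.03867.

[12] O. Goldreich, D. Ron, On testing expansion in bounded-degree graphs, Electronic Colloquium on Computational Complexity, 2000.

[13] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, P. White, Testing closeness of discrete distributions, Journal of the ACM 60 (2013).

[14] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, E. Price, Optimal testing of discrete distributions with high probability, in: ACM Symposium on Theory of Computing, 2021.

[15] J. Acharya, Z. Sun, H. Zhang, Differentially private testing of identity and closeness of discrete distributions, in: Neural Information Processing Systems, 2018.

[16] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probability Theory and Related Fields 113 (1999).

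[17] P. Valiant, Testing symmetric properties of distributions, SIAM Journal on Computing 40 (2011).

[18] K. Tian, W. Kong, G. Valiant, Learning populations of parameters, in: Neural Information Processing Systems, 2017.

[19] C. L. Canonne, A. Jain, G. Kamath, J. Li, The price of tolerance in distribution testing, in: Conference on Learning Theory, 2022.

[20] K. Talwar, A. Thakurta, L. Zhang, Nearly optimal private LASSO, in: Neural Information Processing Systems, 2015.

[21] J. D. Angrist, G. W. Imbens, A. B. Krueger, Jackknife instrumental variables estimation, Journal of Applied Econometrics 14 (1999).

[22] P. Germain, A. Lacasse, F. Laviolette, M. Marchand, J.-F. Roy, Risk bounds for the majority vote: from a PAC-Bayesian analysis to a learning algorithm, Journal of Machine Learning Research 16 (2015).

[23] B. Li, W. Wang, P. Ye, Private realizable-to-agnostic transformation with near-optimal sample complexity, arXiv:2510.01291.

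[24] F. McSherry, K. Talwar, Mechanism design via differential privacy, in: IEEE Symposium on Foundations of Computer Science, 2007.

[25] D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, Discrete & Computational Geometry 2 (1987).
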